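\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,enumitem}
\usepackage[hidelinks]{hyperref}

\declaretheorem{theorem}
\declaretheorem{lemma}
\declaretheorem{proposition}
\declaretheorem{corollary}
\declaretheorem{definition}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\glob}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sS}{\mathsf{S}}

\title{A Note on the Cost of Making Approximately Submodular Knapsack
Constraints Submodular}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Valid inequalities for the submodular knapsack polytope have been extended to
constraints that are only approximately submodular. Every such constraint can
be rewritten as a submodular one with the same feasible sets, so the two models
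differ in the size of the numbers that they need. We measure this difference.
Consider a constraint $f(S)\le b$ on $n$ elements in which every marginal value
is at least $1$, every cover exceeds $b$ by at least $1$, and diminishing
returns fail by at most $\epsilon\le1$. We show that a submodular rewriting,
again with cover excess at least $1$, needs to multiply $b+1$ by at most
$(1+\epsilon)^{n/2}$. Our main result is a nearly matching lower bound: there
are such constraints with $b=O(n/\epsilon)$ for which every rewriting has
capacity $b'$ with
$b'+1\ge\frac12\exp(\Omega(\epsilon n/\log^{9}(2/\epsilon)))$. For these
constraints, a rewriting with polynomial growth therefore stops being available
at $\epsilon=1/n$, up to polylogarithmic factors. We also show that capacity
$(3/2)^n$ suffices for every independence system, and we determine the exact
cover excess that guarantees the validity of an extended cover inequality.
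\end{abstract}

\noindent\textbf{\textit{Keywords---}} Approximate submodularity, submodular
knapsack sets, supermodular order, cover inequalities

\section{Introduction}

The same feasible region can usually be described by many different
constraints, and the tools available for a problem depend on the description.
Let $\Omega$ be a set of $n$ elements. A function $f:2^\Omega\to\R$ is
\emph{submodular} if $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all
$A,B\subseteq\Omega$, and \emph{supermodular} if $-f$ is submodular. An
increasing function $f$ and a capacity $b$ define the knapsack constraint
$f(S)\le b$. The sets that violate it are its \emph{covers}, and $f(S)-b$ is
the \emph{excess} of a cover $S$. In this paper, we ask how much more general
these constraints become when $f$ may violate submodularity by a small additive
amount.

The question comes from the study of valid inequalities. Atamt\"urk and
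Narayanan (2009) \cite{AN} carry extended cover inequalities from linear
knapsack sets \cite{Balas} to submodular ones. Ajayi, Lee, and Schaefer (2019)
\cite{ALS} introduce approximately submodular knapsack sets. They prove that an
extended cover inequality remains valid when the excess of the cover is larger
than the number of variables in the inequality times the marginal violation
$D[f]$, which is the largest failure of diminishing returns. In particular, if
every cover has excess at least $1$ and $D[f]<1/n$, then all extended cover
inequalities are valid.

One might hope to improve on this by rewriting the constraint with an exactly
submodular function, to which the results of \cite{AN} apply with no condition
on the excess. A rewriting always exists, but it may separate feasible sets
from covers by only an exponentially small fraction of the capacity. We show
that, for constraints with marginal values at least $1$, a rewriting without
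superpolynomial loss is guaranteed in the range $D[f]<1/n$ and in essentially
no larger range.

The closest earlier work concerns either exact representations or pointwise
approximation. H{\aa}stad (1994) \cite{Hastad} shows that linear threshold
functions can require weights of size $2^{\Omega(n\log n)}$. Boros et al.\
(2003) \cite{BEGK} study set systems defined by an integer polymatroid function
and a threshold. They bound the number of maximal feasible sets in terms of the
threshold and the number of minimal covers, and they generate the minimal
covers in incremental quasi-polynomial time when the threshold is
quasi-polynomial. Elbracht, Kneip, and Teegen (2021) \cite{EKT} study which
separation systems are sublevel sets of submodular functions. These works do
not consider approximate submodularity. Chierichetti, Dasgupta, and Kumar
(2020) \cite{CDK} show that a function that violates the submodular
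inequalities by at most $\epsilon$ is within $O(\epsilon n^2)$ of a submodular
function, and that the distance can be $\Omega(\epsilon\sqrt n)$. Their
correction can change the feasible sets unless $\epsilon=O(1/n^2)$. Moreover, a
lower bound on the distance does not answer our question, because a rewriting
need not be close to $f$. We know of no earlier lower bound on the cost of a
rewriting in terms of the violation. We contribute the following.

\begin{itemize}
\item In Section~\ref{sec:rep}, we define the submodular capacity of an
independence system. Its largest value on $n$ elements lies between
$3^{\lfloor n/3\rfloor}\approx1.44^n$ and $1.5^n$.
\item In Section~\ref{sec:rewrite}, we consider constraints whose marginal
values and cover excesses are at least $1$ and that satisfy
$D[f]\le\epsilon\le1$. A rewriting costs at most a factor
$(1+\epsilon)^{n/2}$. Our main result, Theorem~\ref{thm:lower}, shows that the
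exponent $\epsilon n$ is correct up to a factor polylogarithmic in
$2/\epsilon$ and an additive term $O(\log(n/\epsilon))$.
\item In Section~\ref{sec:cover}, we replace the excess condition of
\cite{ALS} by the best possible one.
\end{itemize}

Proofs are in Appendix~\ref{app}. All logarithms have base $2$.

\section{Knapsack Representations}\label{sec:rep}

\subsection{Metrics and Submodular Capacity}

We identify sets with their characteristic vectors, and we write
\[
V_f(A,B)=f(A\cup B)+f(A\cap B)-f(A)-f(B).
\]

\begin{definition}
The \emph{global submodularity distance} $\glob[f]$ is the maximum of
$V_f(A,B)$ over all $A,B\subseteq\Omega$. The \emph{marginal violation} $D[f]$
is the maximum over pairs with $|A\setminus B|\le1$. The \emph{local violation}
$D_1[f]$ is the maximum over pairs with $|A\setminus B|\le1$ and
$|B\setminus A|\le1$.
\end{definition}

For increasing functions, $\glob$ and $D$ are the metrics of \cite{ALS}. We
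have $0\le D_1[f]\le D[f]\le\glob[f]$, and each of the three vanishes exactly
when $f$ is submodular.

An \emph{independence system} is a family $\cI\subseteq2^\Omega$ that contains
$\emptyset$ and is closed under taking subsets.

\begin{definition}
A \emph{representation} of $\cI$ is a pair $(f,b)$ such that $f$ is increasing,
$f(\emptyset)=0$, and
\[
f(S)\le b\quad\text{for }S\in\cI,\qquad f(S)\ge b+1\quad\text{for }S\notin\cI.
\]
It is \emph{strict} if $f(S\cup\{s\})\ge f(S)+1$ whenever $s\notin S$. The
\emph{submodular capacity} $\kappa(\cI)$ is the infimum of $b+1$ over all
representations, strict or not, in which $f$ is submodular.
\end{definition}

For example, a linear knapsack constraint with positive integer data is a
strict representation. We do not require integer values, so the unit gap only
fixes the scale. Equivalently, $1/\kappa(\cI)$ is the best relative gap between
feasible sets and covers that a submodular constraint can achieve.

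Our lower bounds use the \emph{supermodular order} (see \cite{MS}). For
probability distributions $\mu,\mu'$ on $2^\Omega$, write $\mu\preceq\mu'$ if
$\E_\mu h\le\E_{\mu'}h$ for every supermodular $h$. Fixing some variables of a
supermodular function preserves supermodularity, and so does complementing all
of its variables. Hence $\preceq$ is preserved by products over disjoint ground
sets and by complementation.

\begin{restatable}{lemma}{lemSlack}\label{lem:slack}
The value $\kappa(\cI)$ is the infimum of $h(\emptyset)$ over all decreasing
supermodular functions $h$ that are at least $1$ on $\cI$ and are $0$ outside
$\cI$. Consequently, if $\mu\preceq\mu'$, then
$\mu(\cI)\le\kappa(\cI)\,\mu'(\cI)$.
\end{restatable}

The pair $\mu\preceq\mu'$ plays the role of the certificates that Seshadhri and
Vondr\'ak (2014) \cite{SV} and Bhaskar and Kumar (2018) \cite{BK} use to show
that a partial function has no submodular extension.

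\subsection{Bounds for Arbitrary Independence Systems}

\begin{restatable}{theorem}{thmGeneral}\label{thm:general}
Every independence system on $n$ elements satisfies
\[
\kappa(\cI)\le\sum_{T\in\cI}2^{-|T|}\le(3/2)^n.
\]
For every $n$, some independence system has
$\kappa(\cI)\ge3^{\lfloor n/3\rfloor}$.
\end{restatable}

We do not claim as new that submodular representations exist or that they can
need exponential capacity; compare \cite{BEGK}. The point of
Theorem~\ref{thm:general} is the upper bound. It averages over subcubes, and a
similar covering argument gives the base $3/2$ in the secret-sharing schemes of
Applebaum and Nir (2021) \cite{AppNir}.

\section{Rewriting Approximately Submodular Knapsack Constraints}
\label{sec:rewrite}

\subsection{Upper and Lower Bounds}

To keep the feasible sets fixed, we multiply the unused capacity by a function
of the cardinality. Only the local violation enters the resulting bound.

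\begin{restatable}{theorem}{thmUpper}\label{thm:upper}
Let $(f,b)$ be a representation of $\cI$ with $D_1[f]\le\epsilon$. If it is
strict, then
\[
\kappa(\cI)\le(b+1)(1+\epsilon)^{n/2}.
\]
Without strictness, $\kappa(\cI)\le(b+1)(1+\sqrt\epsilon)^{n}$.
\end{restatable}

Thus a strict representation with $D[f]<1/n$ describes a submodular knapsack
set with $\kappa(\cI)\le\sqrt e\,(b+1)$. A bound on $D[f]$ is much stronger
than the same bound on $D_1[f]$, because it controls sums of up to $n-1$ local
violations. Our main result shows that the stronger assumption barely helps.

\begin{restatable}{theorem}{thmLower}\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold for all
$n\ge2$ and $\epsilon\in(0,1]$.
\begin{enumerate}
\item Some independence system $\cI$ on $n$ elements has a strict
representation $(f,b)$ with $D[f]\le\epsilon$ and $b\le45n/\epsilon$, and
satisfies
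\[
\kappa(\cI)\ge\frac12\exp\left(\frac{c\,\epsilon n}{\log^9(2/\epsilon)}\right).
\]
\item Some independence system $\cI$ on $n$ elements has a strict
representation $(f,b)$ with $\glob[f]\le\epsilon$ and $b\le4n^2$, and satisfies
\[
\kappa(\cI)\ge\frac12\exp\left(\frac{c\sqrt{\epsilon n}}{\log^{10}n}\right).
\]
\end{enumerate}
\end{restatable}

Substituting for $\epsilon$ in the two theorems gives the same threshold for
all three metrics, up to polylogarithmic factors.

\begin{corollary}
Consider strict representations $(f,b)$ with $b$ polynomial in $n$. If any of
$D_1[f]$, $D[f]$, and $\glob[f]$ is $O((\log n)/n)$, then $\kappa(\cI)$ is
polynomial in $n$. On the other hand, $\kappa(\cI)$ can be
$n^{\Omega(\log n)}$ with $D[f]\le(\log^{11}n)/n$, and also with
$\glob[f]\le(\log^{24}n)/n$.
\end{corollary}

The functions that we construct do not initially have a gap between feasible
sets and covers. The next lemma creates one, and it increases each metric by a
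factor of at most $3$.

\begin{restatable}{lemma}{lemGap}\label{lem:gap}
Suppose that $F(\emptyset)=0$, that all marginal values of $F$ are at least
$1$, and that $\beta\ge0$. Then $\{S\mid F(S)\le\beta\}$ has a strict
representation $(f,b)$ with $b\le3\beta$ and
$V_f(A,B)\le3\max\{0,V_F(A,B)\}$ for all $A,B\subseteq\Omega$.
\end{restatable}

\subsection{Illustrative Example}\label{sec:example}

Let $\epsilon\in(0,1]$ and $n=2qN$. Partition $\Omega$ into groups
$A_1,B_1,\dots,A_N,B_N$ of size $q$, and define
\[
F(S)=|S|+\epsilon\sum_{j=1}^N|S\cap A_j|\,|S\cap B_j|,
\qquad\cI=\{S\mid F(S)\le qN\}.
\]
Then $D_1[F]=\epsilon$ and $D[F]=\epsilon q$. Independently for each $j$, let
$\mu$ select $A_j$ or $B_j$, and let $\mu'$ select both or neither, with equal
probabilities. We have $\mu\preceq\mu'$ and $\mu(\cI)=1$. A set drawn from
$\mu'$ is feasible only if at most $N/(2+\epsilon q)$ pairs of groups are
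selected. Hoeffding's inequality and Lemma~\ref{lem:slack} give
\[
\kappa(\cI)\ge\exp\left(\frac N2\Big(\frac{\epsilon q}{2+\epsilon q}\Big)^2\right).
\]

For $q=\lceil1/\epsilon\rceil$, this is at least $\exp(\epsilon n/72)$. By
Lemma~\ref{lem:gap}, the exponent in the first bound of
Theorem~\ref{thm:upper} therefore has the right order in terms of the local
violation. However, this choice has $D[F]\ge1$. For $q=1$ we have
$D[F]=\epsilon$, but the exponent is only of order $\epsilon^2n$, which says
nothing below $\epsilon=1/\sqrt n$. To prove Theorem~\ref{thm:lower}, we need
each element to take part in many violations that cannot add up along a chain
of sets.

\subsection{The Construction}

We work with functions on $0$--$1$ vectors that are approximately supermodular,
and we take complements at the end. For a variable $s$, let $\partial_sh$ be
the change in $h$ when $s$ goes from $0$ to $1$. A function $h$ is supermodular
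if and only if $\partial_s\partial_{s'}h\ge0$ for all $s\ne s'$.

Let $k=2^d$ with $d\ge1$, and consider \emph{main variables} $x_i,x'_j$ for
$0\le i,j<k$. We split the complete bipartite graph on these variables into the
perfect matchings
\[
M_t=\{(i,j)\mid i\oplus j=t\},\qquad0\le t<k,
\]
where $\oplus$ is bitwise addition modulo $2$. The first step raises
correlations on one matching at a time. It rests on the Gaussian comparison
method of Slepian (1962) \cite{Slepian}.

\begin{restatable}{lemma}{lemChain}\label{lem:chain}
There are distributions $\lambda_0\preceq\lambda_1\preceq\dots\preceq\lambda_k$
on the main variables under which every variable has mean $1/2$ and
\[
\E_{\lambda_t}x_ix'_j=\frac14+\eta\,\mathbf 1[i\oplus j<t],
\qquad\text{where }\eta=\frac1{2\pi}\arcsin\frac1{d+2}.
\]
\end{restatable}

Next, we add auxiliary variables so that, at any point, only one matching
carries violations. These variables are grouped into \emph{switches}. A switch
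has two penalties, $\ell_0$ and $\ell_1$, of which at least one is always
positive. Apart from an event of small probability, it moves in the
supermodular order from $\ell_0=0$ to $\ell_1=0$.

\begin{restatable}{lemma}{lemSwitch}\label{lem:switch}
For every integer $r\ge1$, there are distributions $\alpha^0\preceq\alpha^1$ on
$\{0,1\}^{4r-2}$ and nonnegative, increasing, supermodular functions
$P_0,Q_0,P_1,Q_1$ with the following properties, where $\ell_a=P_a-Q_a$ and
$W=P_0+Q_0+P_1+Q_1$.
\begin{enumerate}
\item Each of $P_0,Q_0,P_1,Q_1$ has the same mean under $\alpha^0$ as under
$\alpha^1$.
\item The functions $\ell_0$ and $\ell_1$ take nonnegative integer values and
have no common zero.
\item For $a\in\{0,1\}$, we have $\alpha^a(\ell_a\ne0)=2^{-r}$.
\item We have $W\le6r2^r$ everywhere, and
$\E_{\alpha^0}W=\E_{\alpha^1}W\le3r^2$.
\end{enumerate}
\end{restatable}

We place one switch at each internal node of a binary tree whose leaves are the
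matchings. This gives a block that replaces a pair of groups in
Section~\ref{sec:example}.

\begin{restatable}{proposition}{propBlock}\label{prop:block}
Let $d\ge1$, $k=2^d$, $L=kd^2$, and $R=44k^2d^3$. There are an integer
$m\le4kd$, a function $\Psi:\{0,1\}^m\to[0,20k^2L]$, and distributions
$\mu\preceq\mu'$ such that:
\begin{enumerate}
\item $\partial_s\Psi\ge L$ for every variable $s$;
\item $D[-\Psi]\le1$ and $\glob[-\Psi]\le2$;
\item $\E_\mu\Psi-\E_{\mu'}\Psi\ge k^2/(40d^2)$;
\item $\E_\mu\exp(\Psi/R)\le e$ and $\E_{\mu'}\exp(\Psi/R)\le e$.
\end{enumerate}
\end{restatable}

By (iii), $\Psi$ ranks $\mu$ above $\mu'$, which no supermodular function does.
By (iv), the difference of the means is within a power of $d$ of the
fluctuations of $\Psi$. A single threshold on the sum of $N$ independent blocks
therefore separates the two product distributions with error
$\exp(-\Omega(N/d^{10}))$, and Lemma~\ref{lem:slack} turns this into
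Theorem~\ref{thm:lower}.

\section{Extended Cover Inequalities}\label{sec:cover}

Finally, we consider a direct improvement of the excess condition. Let $f$ be
increasing with $f(\emptyset)=0$, let $b\ge0$, and let $S$ be a cover. Given an
ordering $\pi$ of $\Omega\setminus S$, let $U_\pi(S)$ consist of the elements
$\pi_j$ whose marginal value at $S\cup\{\pi_1,\dots,\pi_{j-1}\}$ is at least
$\max_{s\in S}f(\{s\})$. The extended cover inequality is
\begin{equation}\label{eq:cover}
\sum_{s\in S\cup U_\pi(S)}x_s\le|S|-1.
\end{equation}
It is shown in \cite[Section 4.2]{ALS} to be valid when
$f(S)-b>(|S|+|U_\pi(S)|)D[f]$.

\begin{restatable}{proposition}{propCover}\label{prop:cover}
Inequality \eqref{eq:cover} holds for all feasible sets if
\[
f(S)-b>\min\{2|U_\pi(S)|,\ 2|S|-1\}\,D[f].
\]
For all integers $p,q\ge1$ and all $\epsilon>0$, there is an instance on $p+2q$
elements with $|S|=p$, $|U_\pi(S)|=q$, and $D[f]=\epsilon$ in which the two
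sides are equal and \eqref{eq:cover} is not valid.
\end{restatable}

The condition of \cite{ALS} can thus be weakened considerably when $S$ and
$U_\pi(S)$ have very different sizes. The case $p=q$ shows that an excess of
order $nD[f]$ is still needed in general.

\section{Conclusion}

Among strict representations with polynomial capacity, approximate
submodularity starts to describe new knapsack sets at a violation of $1/n$, up
to polylogarithmic factors. Below this level, the constraint can be made
submodular at little cost. For every fixed positive marginal violation, the
cost can be exponential in $n$. We have not removed the logarithms from
Theorem~\ref{thm:lower}, and we have not determined the growth rate above the
threshold for the global distance. For representations that are not strict, our
bounds place the threshold only between $1/n^2$ and $1/n$, again up to
polylogarithmic factors. The exact base in Theorem~\ref{thm:general} is also
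open.

\begin{thebibliography}{99}
\bibitem{ALS} T.~Ajayi, T.~Lee, and A.~J. Schaefer. A note on the implications
of approximate submodularity in discrete optimization. arXiv:1901.09209, 2019.
\bibitem{AppNir} B.~Applebaum and O.~Nir. Upslices, downslices, and
secret-sharing with complexity of $1.5^n$. In \emph{CRYPTO}, 2021.
\bibitem{AN} A.~Atamt\"urk and V.~Narayanan. The submodular knapsack polytope.
\emph{Discrete Optimization}, 6:333--344, 2009.
\bibitem{Balas} E.~Balas. Facets of the knapsack polytope. \emph{Mathematical
Programming}, 8:146--164, 1975.
\bibitem{BK} U.~Bhaskar and G.~Kumar. Partial function extension with
applications to learning and property testing. arXiv:1812.05821, 2018.
\bibitem{BEGK} E.~Boros, K.~Elbassioni, V.~Gurvich, and L.~Khachiyan. An
inequality for polymatroid functions and its applications. \emph{Discrete
Applied Mathematics}, 131:255--281, 2003.
\bibitem{CDK} F.~Chierichetti, A.~Dasgupta, and R.~Kumar. On additive
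approximate submodularity. arXiv:2010.02912, 2020.
\bibitem{EKT} C.~Elbracht, J.~L. Kneip, and M.~Teegen. The structure of
submodular separation systems. arXiv:2103.13162, 2021.
\bibitem{Hastad} J.~H{\aa}stad. On the size of weights for threshold gates.
\emph{SIAM Journal on Discrete Mathematics}, 7:484--492, 1994.
\bibitem{MS} A.~M\"uller and M.~Scarsini. Some remarks on the supermodular
order. \emph{Journal of Multivariate Analysis}, 73:107--119, 2000.
\bibitem{SV} C.~Seshadhri and J.~Vondr\'ak. Is submodularity testable?
\emph{Algorithmica}, 69:1--25, 2014.
\bibitem{Slepian} D.~Slepian. The one-sided barrier problem for Gaussian noise.
\emph{Bell System Technical Journal}, 41:463--501, 1962.
\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}.
Cambridge University Press, 2018.
\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app}

\lemSlack*
\begin{proof}[Proof of Lemma~\ref{lem:slack}]
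Given a submodular representation $(g,b)$, let $h=\max\{0,b+1-g\}$. This
function is decreasing, is at least $1$ on $\cI$, vanishes outside $\cI$, and
has $h(\emptyset)=b+1$. If $h(A)=0$ or $h(B)=0$, then $V_h(A,B)\ge0$ by
monotonicity. Otherwise $h=b+1-g$ at $A$ and $B$, so
$V_h(A,B)\ge-V_g(A,B)\ge0$. Conversely, a function $h$ as in the statement
gives the submodular representation $(h(\emptyset)-h,\ h(\emptyset)-1)$.
Finally, for every such $h$,
\[
\mu(\cI)\le\E_\mu h\le\E_{\mu'}h\le h(\emptyset)\mu'(\cI).\qedhere
\]
\end{proof}

\thmGeneral*
\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\chi$ be the indicator function of $\cI$, which is decreasing, and define
\[
h(S)=\sum_{T\supseteq S}2^{-|T\setminus S|}\chi(T).
\]
Then $h\ge1$ on $\cI$ and $h=0$ outside $\cI$. For $i\notin S$,
\[
h(S)-h(S\cup\{i\})=\sum_{S\subseteq T\subseteq\Omega\setminus\{i\}}
2^{-|T\setminus S|}\Big(\chi(T)-\tfrac12\chi(T\cup\{i\})\Big)\ge0.
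\]
For distinct $i,j\notin S$, the quantity $V_h(S\cup\{i\},S\cup\{j\})$ equals
\[
\sum_{S\subseteq T\subseteq\Omega\setminus\{i,j\}}2^{-|T\setminus S|}
\Big(\chi(T)-\tfrac12\chi(T\cup\{i\})-\tfrac12\chi(T\cup\{j\})
+\tfrac14\chi(T\cup\{i,j\})\Big)\ge0.
\]
Thus $h$ is decreasing and supermodular, and Lemma~\ref{lem:slack} gives the
upper bound.

For the lower bound, any supermodular $h$ on a triple satisfies
\[
h(\{1,2\})+h(\{1,3\})+h(\{2,3\})\le h(\{1,2,3\})+h(\{1\})+h(\{2,3\})
\le2h(\{1,2,3\})+h(\emptyset).
\]
Hence the uniform distribution on the two-element subsets precedes the
distribution that gives probability $2/3$ to the triple and $1/3$ to
$\emptyset$. Take products $\mu\preceq\mu'$ over $\lfloor n/3\rfloor$ disjoint
triples, and let $\cI$ consist of the sets that contain none of these triples.
Then $\mu(\cI)=1$ and $\mu'(\cI)=3^{-\lfloor n/3\rfloor}$, and
Lemma~\ref{lem:slack} applies.
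\end{proof}

\thmUpper*
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $u=b+1-f$ and, for $\theta\ge0$, let
\[
h(S)=(1+\theta)^{n-|S|}\max\{0,u(S)\}.
\]
This function is decreasing, is at least $1$ on $\cI$, and vanishes outside
$\cI$. By Lemma~\ref{lem:slack}, it suffices to choose $\theta$ so that
$V_h(S\cup\{i\},S\cup\{j\})\ge0$ for all distinct $i,j\notin S$. If
$S\cup\{i\}$ or $S\cup\{j\}$ is a cover, this follows from monotonicity.
Otherwise, let $a_i,a_j$ be the marginal values of $i,j$ at $S$. We have
$u(S)\ge1$ and $u(S\cup\{i,j\})\ge u(S)-a_i-a_j-\epsilon$. Therefore,
\begin{align*}
\frac{V_h(S\cup\{i\},S\cup\{j\})}{(1+\theta)^{n-|S|-2}}
&\ge(1+\theta)^2u(S)-(1+\theta)\big(2u(S)-a_i-a_j\big)+u(S)-a_i-a_j-\epsilon\\
&=\theta^2u(S)+\theta(a_i+a_j)-\epsilon.
\end{align*}
This is nonnegative for $\theta=\sqrt\epsilon$. In the strict case it is at
least $\theta^2+2\theta-\epsilon$, so we may take $1+\theta=\sqrt{1+\epsilon}$.
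\end{proof}

\lemGap*
\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $\psi(t)=\max\{1+t,2t\}$ for $t\ge0$ and $\psi(t)=0$ for $t<0$. With
$u=\beta-F$, define
\[
f=F+\psi(\beta)-\psi\circ u,\qquad b=\beta+\psi(\beta)-1\le3\beta.
\]
Then $f(\emptyset)=0$, and the marginal values of $f$ are at least $1$ because
$\psi$ is increasing. If $F(S)\le\beta$, then $f(S)\le b$. Otherwise,
$f(S)>b+1$.

If $A$ and $B$ are comparable, then $V_f(A,B)=0$. Suppose that they are not,
and let $\delta=\max\{0,V_F(A,B)\}$. Let $p\le q$ be the values of $u$ at $A$
and $B$, and let $u^+=u(A\cap B)$ and $u^-=u(A\cup B)$. Then
\[
u^-\le p,\qquad u^+\ge q+1,\qquad u^++u^-\ge p+q-\delta.
\]
It suffices to show that $\psi(p)+\psi(q)\le\psi(u^+)+\psi(u^-)+2\delta$. There
are four cases.
\begin{itemize}
\item If $p<0$, then the left side is $\psi(q)\le\psi(u^+)$.
\item If $0\le p<1$, then the left side is
$1+p+\max\{1+q,2q\}\le2q+2\le\psi(u^+)$.
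\item If $p\ge1$ and $u^-<0$, then the left side is
$2(p+q)\le2u^++2\delta\le\psi(u^+)+2\delta$.
\item If $p\ge1$ and $u^-\ge0$, we use that $\psi$ is convex, increasing, and
$2$-Lipschitz on $[0,\infty)$. The left side is at most
$\psi(u^-)+\psi(p+q-u^-)\le\psi(u^-)+\psi(u^+)+2\delta$.\qedhere
\end{itemize}
\end{proof}

\lemChain*
\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Fix $t\in\{0,\dots,k\}$. For $0\le l\le d$ and $0\le a<k/2^l$, let
$\gamma_{l,a}$ be independent standard normal variables. If binary digit $l$ of
$t$ is $1$, set $\gamma'_{l,a}=\gamma_{l,\,a\oplus(\lfloor t/2^l\rfloor-1)}$.
Otherwise, let the $\gamma'_{l,a}$ be new independent standard normal
variables. Define
\[
G_i=\sum_{l=0}^d\gamma_{l,\lfloor i/2^l\rfloor},\qquad
G'_j=\sum_{l=0}^d\gamma'_{l,\lfloor j/2^l\rfloor}.
\]
The $\gamma'_{l,a}$ are independent of one another. Hence the covariances
within $G$ and within $G'$ do not depend on $t$, and all variances equal $d+1$.
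Level $l$ contributes $1$ to $\operatorname{Cov}(G_i,G'_j)$ exactly when digit
$l$ of $t$ is $1$ and $\lfloor(i\oplus j)/2^l\rfloor=\lfloor t/2^l\rfloor-1$.
This says that $l$ is the highest digit at which $i\oplus j$ and $t$ differ,
and that $t$ is the larger number. Thus
$\operatorname{Cov}(G_i,G'_j)=\mathbf 1[i\oplus j<t]$.

Add an independent standard normal variable to every coordinate of $(G,G')$,
and let $\lambda_t$ be the law of the vector that records which coordinates are
positive. Two centered jointly normal variables with correlation $\rho$ are
both positive with probability $1/4+\arcsin(\rho)/(2\pi)$ (Sheppard's formula).
This gives the stated moments.

Let $h$ be supermodular. Then $\E_{\lambda_t}h=\E H(G,G')$, where $H$ is the
multilinear extension of $h$ composed with the normal distribution function in
each coordinate. The function $H$ is smooth with bounded derivatives, and its
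mixed partial derivatives $H_{ss'}$, $s\ne s'$, are nonnegative. The Gaussian
interpolation formula \cite[Section 7.2]{Vershynin} states that independent
centered Gaussian vectors $X,X'$ with covariance matrices $\Sigma,\Sigma'$
satisfy
\[
\E H(X')-\E H(X)=\frac12\sum_{s,s'}(\Sigma'_{ss'}-\Sigma_{ss'})
\int_0^1\E H_{ss'}\big(\sqrt\tau X'+\sqrt{1-\tau}X\big)\,d\tau.
\]
When $t$ increases, the variances stay fixed and no covariance decreases.
Hence $\lambda_t\preceq\lambda_{t+1}$.
\end{proof}

\lemSwitch*
\begin{proof}[Proof of Lemma~\ref{lem:switch}]
Arrange the variables in pairs $(y_i,z_i)$, $1\le i\le2r-1$. On one pair, let
$\delta_{yz}$ denote a point mass, let $\sS=(\delta_{10}+\delta_{01})/2$, and
let $\sJ=(\delta_{00}+\delta_{11})/2$. The integral of $h$ against $\sJ-\sS$ is
$\frac12\partial_y\partial_zh$. We write products of measures over consecutive
pairs by juxtaposition.

\emph{The distributions.} Define
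\begin{align*}
\alpha^0&=\Big(2^{-r}\delta_{10}^{\,r}
+\sum_{i=1}^r2^{i-r-1}\sJ^{i-1}\delta_{01}\delta_{10}^{\,r-i}\Big)\sS^{r-1},\\
\alpha^1&=\tfrac12\sJ^{r-1}\big(\delta_{00}\sS^{r-1}+\delta_{11}\sJ^{r-1}\big).
\end{align*}
Both have total mass $1$, and
\[
\alpha^1-\alpha^0
=\sum_{i=1}^r2^{i-r}\sJ^{i-1}(\sJ-\sS)\delta_{10}^{\,r-i}\sS^{r-1}
+\frac12\sum_{i=r+1}^{2r-1}\sJ^{r-1}\delta_{11}\sJ^{i-r-1}(\sJ-\sS)\sS^{2r-1-i}.
\]
Indeed, the first sum telescopes to $\sJ^r\sS^{r-1}-\alpha^0$, and the second
term telescopes to $\alpha^1-\sJ^r\sS^{r-1}$. Hence $\alpha^0\preceq\alpha^1$.
The identity also shows that a function $h$ has equal means under $\alpha^0$
and $\alpha^1$ if
\begin{equation}\label{eq:balanced}
\partial_{y_i}\partial_{z_i}h=0\quad\text{whenever}\quad
\begin{cases}
z_{i+1}=\dots=z_r=0,&\text{for }i\le r,\\
y_r=z_r=1,&\text{for }i>r.
\end{cases}
\end{equation}

\emph{The functions $P_0$ and $Q_0$.} For $i\le r$, let
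\[
Y_i=2^{r-i}\prod_{i<j\le r}y_j,\qquad
Z_i=2^{r-i}\sum_{i<j\le r}z_j\prod_{\substack{i<l\le r\\l\ne j}}y_l,
\]
and define
\[
P_0=1+\sum_{i=1}^r(y_iY_i+z_iZ_i),\qquad
Q_0=\sum_{i=1}^r(z_iY_i+y_iz_iZ_i).
\]
These are multilinear polynomials with nonnegative coefficients, so they are
nonnegative, increasing, and supermodular. The only monomials that contain both
$y_i$ and $z_i$ are those of $y_iz_iZ_i$. Since $Z_i=0$ when
$z_{i+1}=\dots=z_r=0$, both functions satisfy \eqref{eq:balanced}. Their
difference is
\[
\ell_0=\Big[1+\sum_{i=1}^r(y_i-z_i)Y_i\Big]+\sum_{i=1}^rz_i(1-y_i)Z_i,
\]
and every term of the last sum is nonnegative.

Let $K$ be the largest $i\le r$ with $y_i=0$. If there is none, set $K=0$ and
$z_0=0$. The bracket equals
\[
1+\sum_{K<i\le r}(1-z_i)2^{r-i}-z_K2^{r-K}.
\]
If $z_K=0$, then $\ell_0\ge1$. If $z_K=1$, then the bracket equals
$-\sum_{K<i\le r}z_i2^{r-i}$, while the term $i=K$ of the last sum equals
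$2^{r-K}\sum_{K<i\le r}z_i$. Thus $\ell_0\ge0$ in all cases. Equality requires
that pair $K$ is $01$ and that pairs $K+1,\dots,r$ are $10$. In particular,
\begin{equation}\label{eq:zero}
\ell_0=0\quad\Longrightarrow\quad y_r+z_r=1.
\end{equation}
On the support of $\sJ^{i-1}\delta_{01}\delta_{10}^{\,r-i}$, we have $K=i$ and
the bracket is $0$. There, pair $i$ is the only one of the first $r$ pairs that
equals $01$, and $Z_i=0$, so $\ell_0=0$. On $\delta_{10}^{\,r}$ we have
$\ell_0=2^r$. Hence $\alpha^0(\ell_0\ne0)=2^{-r}$.

\emph{The functions $P_1$ and $Q_1$.} Let $u_i=y_i+z_i$, and define
\[
P_1=\prod_{i=r}^{2r-1}u_i+\sum_{i>r}\big(2+2y_iz_i+u_r\max\{y_i,z_i\}\big),
\qquad Q_1=\sum_{i>r}(2u_i+u_r).
\]
Both are nonnegative and increasing, and $Q_1$ is linear. The mixed differences
of $P_1$ between different pairs are nonnegative. Within pair $i$, the mixed
difference is $0$ for $i\le r$ and is $2-u_r\ge0$ for $i>r$. Thus both
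functions are supermodular and satisfy \eqref{eq:balanced}, which completes the
proof of (i). Their difference is
\[
\ell_1=\prod_{i=r}^{2r-1}u_i+(2-u_r)\sum_{i>r}(1-y_i)(1-z_i)\ge0.
\]
If $u_r=1$, then either the product or the sum is positive. Together with
\eqref{eq:zero}, this proves (ii). On the support of $\alpha^1$, the second
term vanishes, and the product is nonzero exactly when pairs $r,\dots,2r-1$ are
all $11$. This event has probability $2^{-r}$, which completes the proof of
(iii).

\emph{The size of $W$.} Evaluating at the all-ones vector gives
$P_0+Q_0\le1+2r(2^r-1)\le2r2^r$ and $P_1+Q_1\le2^r+12(r-1)\le4\cdot2^r$. Hence
$W\le6r2^r$. Under $\alpha^1$, the first $r$ pairs have law $\sJ^r$, so
$\E Y_i=1$, $\E Z_i=r-i$, and $\E(P_0+Q_0)=1+r(r+1)/2$. Under $\alpha^0$, we
have $u_i=1$ for all $i\ge r$, so $P_1+Q_1=1+6(r-1)$. By (i), the mean of $W$
under either distribution is $2+r(r+1)/2+6(r-1)\le3r^2$.
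\end{proof}

\propBlock*
\begin{proof}[Proof of Proposition~\ref{prop:block}]
Take the complete binary tree with leaves $0,\dots,k-1$ from left to right. For
$1\le v<k$, let node $v$ be the lowest common ancestor of leaves $v-1$ and $v$.
This labels all internal nodes. The leaves below the left child of $v$ are
smaller than $v$, and those below its right child are at least $v$. Let
$r(v)\in\{1,\dots,d\}$ be one plus the depth of $v$, and let $p_v=2^{-r(v)}$.
Then $\sum_vp_v=d/2$. Let $M_v^0$ and $M_v^1$ be the unions of the matchings
$M_t$ over the leaves $t$ below the left and right child of $v$, respectively.
Each has $k^2p_v$ edges.

Give node $v$ its own switch with parameter $r(v)$, and mark the objects of
Lemma~\ref{lem:switch} for this switch with the subscript $v$. Including the
main variables, there are $m\le2k+(k-1)(4d-2)\le4kd$ variables. Let $|\xi|$ be
the number of ones in the vector $\xi$ of all variables, and define
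\[
\Psi(\xi)=2L|\xi|-\sum_{i,j}x_ix'_j
+2\sum_v\sum_{a\in\{0,1\}}\sum_{(i,j)\in M_v^a}
\Big(P_{v,a}\min\{x_i,x'_j\}+Q_{v,a}\max\{x_i,x'_j\}\Big).
\]

(i): The triple sum is increasing, so $\partial_s\Psi\ge2L-k\ge L$. Also,
$\Psi(0)=0$. Let $X_v=2k^2p_vW_v$. By Lemma~\ref{lem:switch}(iv),
\begin{equation}\label{eq:range}
0\le\Psi\le8k^2d^3+\sum_vX_v,\qquad0\le X_v\le12k^2d.
\end{equation}
In particular, $\Psi\le8k^2d^3+12k^3d\le20k^2L$.

(ii): Every mixed difference of $\Psi$ that involves a switch variable is
nonnegative, because $P_{v,a}$ and $Q_{v,a}$ are increasing and supermodular,
while the minimum and maximum are nonnegative and increasing. When the switch
variables are fixed, $\Psi$ is an affine function of the main variables plus
\begin{equation}\label{eq:quadratic}
\sum_{t=0}^{k-1}c_t\sum_{(i,j)\in M_t}x_ix'_j,\qquad\text{where }
c_t=-1+2\sum_{(v,a):\,M_t\subseteq M_v^a}\ell_{v,a}.
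\end{equation}
Each $c_t$ is either $-1$ or at least $1$. If $c_t=c_{t'}=-1$ with $t\ne t'$,
then $\ell_{v,0}=\ell_{v,1}=0$ at the lowest common ancestor $v$ of $t$ and
$t'$. This contradicts Lemma~\ref{lem:switch}(ii), so at most one $c_t$ is
negative.

Given sets $A,B$ of variables, list $A\setminus B$ as $s_1,s_2,\dots$ and
$B\setminus A$ as $s'_1,s'_2,\dots$, with the main variables first in both
lists. Telescoping gives
\[
V_\Psi(A,B)=\sum_{p,q}\partial_{s_p}\partial_{s'_q}\Psi
\big((A\cap B)\cup\{s_1,\dots,s_{p-1}\}\cup\{s'_1,\dots,s'_{q-1}\}\big).
\]
All terms with two main variables are evaluated at the switch values of
$A\cap B$. Hence every negative term equals $-1$ and comes from an edge of one
fixed matching $M_t$. If $|A\setminus B|\le1$, there is at most one such term,
so $D[-\Psi]\le1$.

In general, suppose that $w$ edges of $M_t$ have their $x$-end in
$A\setminus B$ and their $x'$-end in $B\setminus A$. The other $w(w-1)$ edges
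between these ends lie outside $M_t$, and each contributes at least $1$. These
$w^2$ edges therefore contribute at least $w(w-1)-w\ge-1$. The same argument
applies with $A$ and $B$ exchanged, and it uses different edges. Thus
$V_\Psi(A,B)\ge-2$.

(iii): Let $\sigma_v^a$ and $\rho_v^a$ be $\alpha_v^a$ conditioned on
$\ell_{v,a}=0$ and on $\ell_{v,a}\ne0$, respectively. Then
$\alpha_v^a=(1-p_v)\sigma_v^a+p_v\rho_v^a$. For $0\le t<k$, and for a signed
measure $\omega$ on switch $v$, define
\[
\Pi_t=\bigotimes_{w\le t}\sigma_w^1\otimes\bigotimes_{w>t}\sigma_w^0,\qquad
\Lambda_v(\omega)=\lambda_v\otimes\bigotimes_{w<v}\sigma_w^1\otimes\omega
\otimes\bigotimes_{w>v}\sigma_w^0,
\]
where $\lambda_0,\dots,\lambda_k$ are from Lemma~\ref{lem:chain}. Consider the
signed measure
\[
\nu=\sum_{t=0}^{k-1}(\lambda_{t+1}-\lambda_t)\otimes\Pi_t
+\sum_{v=1}^{k-1}\Lambda_v(\alpha_v^1-\alpha_v^0).
\]
By Lemmas~\ref{lem:chain} and~\ref{lem:switch}, every supermodular function has
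a nonnegative integral against each term, and hence against $\nu$.

We next integrate $\Psi$. With all variables outside switch $v$ fixed, $\Psi$
is an affine function plus a linear combination of the $P_{v,a}$ and
$Q_{v,a}$. Affine functions satisfy \eqref{eq:balanced}, so
Lemma~\ref{lem:switch}(i) shows that the second sum in $\nu$ contributes $0$.
If $M_t\subseteq M_v^0$, then $v>t$, and if $M_t\subseteq M_v^1$, then
$v\le t$. Hence $c_t=-1$ on the support of $\Pi_t$. From $\lambda_t$ to
$\lambda_{t+1}$, the means of the variables do not change. The mean of
$x_ix'_j$ increases by $\eta$ on $M_t$ and is otherwise unchanged. By
\eqref{eq:quadratic}, each term of the first sum contributes $-k\eta$. Thus
\[
\int\Psi\,d\nu=-k^2\eta.
\]

Most of the mass of $\nu$ cancels. We have
\[
\alpha_v^1-\alpha_v^0=(\sigma_v^1-\sigma_v^0)
+p_v(\rho_v^1+\sigma_v^0)-p_v(\rho_v^0+\sigma_v^1)
\]
and $\Lambda_v(\sigma_v^1-\sigma_v^0)=\lambda_v\otimes(\Pi_v-\Pi_{v-1})$. The
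latter terms telescope with the first sum in $\nu$, which leaves
$\nu=\nu^+-\nu^-$, where
\[
\nu^+=\lambda_k\otimes\Pi_{k-1}+\sum_vp_v\Lambda_v(\rho_v^1+\sigma_v^0),\qquad
\nu^-=\lambda_0\otimes\Pi_0+\sum_vp_v\Lambda_v(\rho_v^0+\sigma_v^1).
\]
Both measures are nonnegative and have mass $1+2\sum_vp_v=d+1$. Set
$\mu=\nu^-/(d+1)$ and $\mu'=\nu^+/(d+1)$. Then $\mu\preceq\mu'$, and
\[
\E_\mu\Psi-\E_{\mu'}\Psi=\frac{k^2\eta}{d+1}
\ge\frac{k^2}{2\pi(d+1)(d+2)}\ge\frac{k^2}{40d^2}.
\]

(iv): Each of $\mu$ and $\mu'$ is a mixture of distributions in which the
switches are independent and all but at most one have law $\sigma_v^0$ or
$\sigma_v^1$. Fix such a distribution. Since $p_v\le1/2$ and $W_v\ge0$,
Lemma~\ref{lem:switch}(iv) gives $\E_{\sigma_v^a}W_v\le6d^2$. Using
\eqref{eq:range} for the remaining switch, we obtain
\[
\sum_v\E X_v\le12k^2d^2\sum_vp_v+12k^2d\le18k^2d^3.
\]
We have $0\le X_v/R\le1$, and $e^t\le1+2t$ on $[0,1]$. By independence and
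\eqref{eq:range},
\[
\E\exp(\Psi/R)\le\exp\Big(\frac{8k^2d^3}R\Big)
\prod_v\Big(1+\frac{2\E X_v}R\Big)\le\exp\Big(\frac{44k^2d^3}R\Big)=e.\qedhere
\]
\end{proof}

\thmLower*
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first fix $d$, use the notation of Proposition~\ref{prop:block}, and suppose
that $N=\lfloor n/(4kd)\rfloor$ is at least $1$. Partition $\Omega$ into blocks
$\Omega_1,\dots,\Omega_N$ of size $m$ and a remainder $\Omega_0$. Identify each
block with the variables of $\Psi$, and define
\[
F(S)=|S\cap\Omega_0|+\frac1L\sum_{j=1}^N
\big(\Psi(\Omega_j)-\Psi(\Omega_j\setminus S)\big).
\]
Then $F(\emptyset)=0$, and all marginal values of $F$ are at least $1$.
Complementing the argument of a function does not change $D$ or $\glob$. The
quantity $V_F(A,B)$ is a sum over the blocks, and at most one term is nonzero
when $|A\setminus B|\le1$. Hence $D[F]\le1/L$ and $\glob[F]\le2N/L$.

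Let $a=1/(3520d^5)$, so that $\E_\mu\Psi-\E_{\mu'}\Psi\ge2aR$. Define
\[
\tau=N(\E_{\mu'}\Psi+aR),\qquad\beta=\frac{N\Psi(\Omega_1)-\tau}L,\qquad
\cI=\{S\mid F(S)\le\beta\}.
\]
Since $0\le\tau\le N\E_\mu\Psi$, we have $0\le\beta\le20k^2N$. By
Lemma~\ref{lem:gap}, $\cI$ has a strict representation with
\begin{equation}\label{eq:params}
D[f]\le3/L,\qquad\glob[f]\le6N/L,\qquad b\le60k^2N\le15kn/d.
\end{equation}

Draw $\xi_j\subseteq\Omega_j$ independently, either all from $\mu$ or all from
$\mu'$, and let $S=\bigcup_{j=1}^N(\Omega_j\setminus\xi_j)$. The two resulting
laws of $S$ satisfy $\bar\mu\preceq\bar\mu'$, and $S\in\cI$ exactly when
$\sum_j\Psi(\xi_j)\ge\tau$. Let $Z=\Psi/R\ge0$. For $|\theta|\le1$,
Proposition~\ref{prop:block}(iv) gives, under both $\mu$ and $\mu'$,
\[
\E e^{\theta Z}\le1+\theta\,\E Z+\theta^2\,\E(e^Z-1-Z)
\le\exp(\theta\,\E Z+2\theta^2).
\]
Markov's inequality with $\theta=a/4$ and $\theta=-a/4$, respectively, yields
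\[
\bar\mu'(\cI)\le e^{-Na^2/8},\qquad\bar\mu(\cI)\ge1-e^{-Na^2/8}.
\]
By Lemma~\ref{lem:slack},
\begin{equation}\label{eq:kappa}
\kappa(\cI)\ge\max\{1,\,e^{Na^2/8}-1\}\ge\tfrac12\exp(c_0N/d^{10}),
\qquad c_0=\frac1{8\cdot3520^2}.
\end{equation}
It remains to choose $d$.

(i): Let $d$ be the smallest positive integer with $L=2^dd^2\ge3/\epsilon$.
Then $d\ge2$ and $L<24/\epsilon$. Hence $k<6/\epsilon$ and
$d\le3\log(2/\epsilon)$. If $N\ge1$, then \eqref{eq:params} gives
$D[f]\le\epsilon$ and $b\le45n/\epsilon$. Moreover,
$N\ge n/(8kd)\ge\epsilon nd/192$, so \eqref{eq:kappa} gives the claim. If
$N=0$, then $\epsilon n<48$.

(ii): Let $d$ be the smallest positive integer with $k^2d^3\ge2n/\epsilon$.
Then $k^2d^3\le64n/\epsilon$, so $n/(4kd)\ge\sqrt{\epsilon n}/32$. If $N\ge1$,
then $k\le n/4$, and \eqref{eq:params} gives
$\glob[f]\le3n/(2k^2d^3)\le\epsilon$ and $b\le4n^2$. Moreover, $d\le\log n$ and
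$N\ge\sqrt{\epsilon n}/64$, so \eqref{eq:kappa} gives the claim. If $N=0$, then
$\sqrt{\epsilon n}<32$.

In both parts, the claimed lower bound is at most $1$ when $N=0$ and $c$ is
small enough. In that case we may take $f(S)=|S|$ and $b=0$.
\end{proof}

\propCover*
\begin{proof}[Proof of Proposition~\ref{prop:cover}]
The proof of validity refines the exchange argument of \cite{AN,ALS}. Write
$U=U_\pi(S)$ and $\theta=\max_{s\in S}f(\{s\})$. By monotonicity, it suffices
to show that every $T\subseteq S\cup U$ with $|T|=|S|$ is a cover. Let
$r=|T\setminus S|=|S\setminus T|\le\min\{|S|,|U|\}$. If we add the elements of
$T\setminus S$ to $S\cap T$ in the order $\pi$, each has marginal value at
least $\theta-D[f]$. If we add the elements of $S\setminus T$ to $S\cap T$,
each has marginal value at most $\theta+D[f]$. When $r=|S|$, the first of these
is added to the empty set and has marginal value at most $\theta$. Hence
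\[
f(S)-f(T)\le\min\{2r,\,2|S|-1\}\,D[f]<f(S)-b,
\]
and $T$ is a cover.

For the second claim, let $\Omega$ be the disjoint union of $S$, $U$, and $U'$,
where $|S|=p$ and $|U|=|U'|=q$. Match $U$ with $U'$, and let $w(A)$ be the
number of matched pairs contained in $A$. Define
\[
f(A)=|A|+\epsilon\big(|A\cap S|+\max\{0,|A\cap S|-1\}+w(A)\big).
\]
The marginal values are $1+\epsilon$ or $1+2\epsilon$ for elements of $S$. For
the other elements they are $1+\epsilon$ if the partner is present and $1$
otherwise. Thus $D[f]=\epsilon$. If $\pi$ lists $U'$ before $U$, then
$U_\pi(S)=U$. Let $r=\min\{p,q\}$, let $T$ consist of $r$ elements of $U$ and
$p-r$ elements of $S$, and set $b=f(T)$. Then
\[
f(S)-b=\epsilon\big(r+\min\{r,p-1\}\big)=\epsilon\min\{2q,\,2p-1\}>0.
\]
Thus $S$ is a cover, while $T$ is feasible and violates \eqref{eq:cover}.
\end{proof}

\end{document}
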